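# A Square Law for Reinforcement Learning with Function Approximation: From Test Error to Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for reinforcement learning with kernels and neural networks usually assume that Bellman backups belong to the function class, or are close to it at every state. What these approximators typically deliver is weaker: a test error that decays as a power of the sample size, on the distribution they were trained on. We determine what such a guarantee is worth for control. Suppose that, on the data of any policy, Bellman backups can be predicted from $n$ samples with error $O(n^{-\alpha})$. For $A$ actions, horizon $H$ and i.i.d. initial states, we prove a regret bound of $O(AH\,T^{1-c\alpha^2})$ over $T$ episodes, where $c>0$ is an absolute constant. No condition on realizability, coverage or eigenvalue decay is needed. For kernels our algorithm runs in polynomial time. For an arbitrary training procedure it is sample-efficient. We also show that the square is unavoidable: with two actions and logarithmic horizon, every algorithm can be forced to incur regret $T^{1-O(\alpha^2\log(2/\alpha))}$. Up to this logarithm, exploration squares the exponent of the learning curve.

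## 1 Introduction

Kernel methods and neural networks are used in reinforcement learning (RL) because they predict well, but their regret analysis asks for much more. Yang et al. (2020) proved that optimistic least-squares value iteration is efficient when every Bellman backup lies in a ball of a reproducing kernel Hilbert space (RKHS) with quickly decaying eigenvalues. They allow an approximation error only if it is small at every state-action pair. In supervised learning, by contrast, the error is small on average over the training distribution and decays like $n^{-\alpha}$. In high dimensions $\alpha$ is small, both in nonparametric theory and in measured scaling laws (Kaplan et al., 2020).

Existing analyses do not bridge this gap. An exploring agent must rely on predictions away from its data, and the standard arguments pay for this by multiplying the approximation error by a fixed power of the model's dimension. When $\alpha$ is small, enlarging the model increases this factor faster than it reduces the error, so no model size gives a useful bound. This leads to the following question.

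> *If Bellman backups can be predicted at rate $n^{-\alpha}$ on the data of every policy, can the control problem be solved efficiently, and at what rate?*

We show that it can, for every $\alpha>0$, and that the best exponent is of order $\alpha^2$ up to a factor $\log(2/\alpha)$. Table 1 summarizes the results. The loss comes from exploration over many steps: when $H=1$, uniform exploration for $\sqrt T$ episodes already gives regret of order $T^{1-\alpha/2}$.

| setting | expected regret | running time |
|---|---|---|
| any bounded kernel, approximation error $LR^{-\alpha}$ at norm $R$ | $\le 2LAH\cdot T^{1-c\alpha^2}$ | polynomial |
| any training procedure, test error $Ln^{-\alpha}$ | $\le 2LAH\cdot T^{1-c\alpha^2}$ | exponential |
| a Sobolev kernel, $A=L=2$, $H=O(\log T)$ | $\ge T^{1-25\alpha^2\log_2(16/\alpha)}$ | any |

*Table 1: Main results. Errors are averaged over the distribution that generates the data, and values are scaled to $[0,1]$.*

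The square appears because the learning curve is used twice. Prediction at accuracy $\varepsilon$ implies that there are only $\varepsilon^{-O(1/\alpha)}$ essentially different policies. Learning from a mixture of that many policies requires accuracy $\varepsilon^{O(1/\alpha)}$, and hence $\varepsilon^{-O(1/\alpha^2)}$ samples. To find such a mixture in polynomial time, we replace the posterior-variance bonus by one learned from a semidefinite program. To show that the second use is necessary, we build an environment that runs an interactive proof with the agent as the prover.

**Related Work.** Optimal regret for exactly specified kernel models was posed as a problem by Vakili (2024), and Hu and Simchi-Levi (2026) determine it for Sobolev kernels. Liu et al. (2022) analyze $\epsilon$-greedy exploration for Besov and Barron classes, with exponents that can deteriorate with the horizon. In these works the backups lie in a prescribed class. When that holds, their rates and those of Yang et al. (2020) can be much better than ours.

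For misspecified linear models, the bounds of Jin et al. (2020) and Zanette et al. (2020) multiply a uniform error by a power of the dimension. Li and Yang (2024) measure the error on the distributions of policies, as we do, and also lose such a power. Agarwal et al. (2020) instead assume that the fit transfers to the distribution of the comparator. Xie et al. (2023) introduce coverability, and Amortila et al. (2024) avoid amplifying a uniform error in coverable problems with a computationally inefficient algorithm. Here an approximate form of coverability is a conclusion. The lower bounds of Du et al. (2020) and Lattimore et al. (2020) use very many actions, or features that do not approximate the backups of all bounded functions. Ours has two actions, and all such backups are approximated.

Golowich et al. (2024a) give an efficient algorithm for sparse linear models, and we borrow the device of analyzing a truncated process from that line of work. Golowich et al. (2024b) and Rohatgi and Foster (2025) give evidence that exploration has no efficient black-box reduction to ordinary regression.

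Several tools come from outside RL. Our semidefinite program is modeled on relaxations for sparse principal components and small-set expansion (d'Aspremont et al., 2007; Raghavendra et al., 2010). The link between low rank and the expansion of very small sets is in the spirit of Arora et al. (2010). Running a learner on all labelings of a sample goes back to Benedek and Itai (1991); see also Hopkins et al. (2022). The lower bound combines the step of the sum-check protocol (Lund et al., 1992), run in small space as in Fortnow and Lund (1993), with the hidden labels used in agnostic RL lower bounds (e.g., Krishnamurthy et al., 2025).

## 2 Background

### 2.1 Episodic Markov Decision Processes

We consider a Markov decision process (MDP) with a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, horizon $H$, transitions $P_h$ and deterministic rewards $r_h\ge0$. Each episode starts from an independent state $x_1\sim\rho$. The agent does not know $P$, $r$ or $\rho$. We write $z=(x,a)$, $\mathcal Z=\mathcal S\times\mathcal A$ and $(P_hV)(z)=\int V(x')P_h(dx'\mid z)$.

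Policies may be randomized and history-dependent. Under a policy $\pi$, let $\rho_h^\pi$ and $d_h^\pi$ be the laws of $x_h$ and $(x_h,a_h)$, and let $J(\pi)$ be the expected total reward. Let $\pi^\star$ be a deterministic optimal Markov policy, with value functions $Q_h^\star,V_h^\star$ and value $J^\star$. We scale rewards so that $Q_h^\star\le1$; rewards in $[0,1]$ are brought to this form by dividing by $H$. If $\pi_t$ is played in episode $t$, then
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[J^\star-J(\pi_t)\big].$$
The *targets* at step $h$ are the functions in
$$\mathcal T_h=\{r_h\}\cup\{P_hV:\ V:\mathcal S\to[0,1]\text{ measurable}\}.$$

For a measure $\mu$, we write $\mu(f)=\int f\,d\mu$, $|\mu|$ for the total mass and $\|f\|_\mu$ for the $L^2(\mu)$ norm. The symbols $\vee$ and $\wedge$ denote the maximum and minimum of measures, taken density-wise.

### 2.2 Reproducing Kernel Hilbert Space

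Let $\mathcal H$ be a separable RKHS on $\mathcal Z$ with a measurable feature map $\phi$ and a kernel satisfying $K(z,z)\le1$. Given pairs $(z_i,y_i)_{i\le n}$ with labels in the unit ball of a Euclidean space, ridge regression with parameter $\lambda\in(0,1]$ returns
$$z\mapsto \widehat C(\widehat\Sigma+\lambda)^{-1}\phi(z),\qquad \widehat C=\frac1n\sum_i y_i\otimes\phi(z_i),\quad \widehat\Sigma=\frac1n\sum_i\phi(z_i)\otimes\phi(z_i).\tag{2.1}$$
Its *population version* replaces the averages by expectations. Running times count arithmetic operations and kernel evaluations, with symmetric eigendecompositions charged at cubic cost.

### 2.3 Training Procedures

A *training procedure* is a possibly randomized measurable map from a finite sample in $\mathcal Z\times\{0,1\}$ to a function $\mathcal Z\to[0,1]$. An example is stochastic gradient descent on a neural network whose size grows with the sample. We assume nothing about the architecture or the training dynamics.

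## 3 Phased Optimistic Value Iteration Algorithms

Both algorithms work in $N$ phases. In phase $k$, the *behavior policy* draws $j$ uniformly from $\{0,\dots,k-1\}$ and follows $\pi^j$, except that at each step, independently with probability $1/H$, it plays a uniform action. Let $\beta_h$ be its state law at step $h$, and let $\nu_h=\beta_h\times\mathrm{Unif}(\mathcal A)$. The law $\nu_h$ is itself generated by a policy, and one episode yields one transition from it.

**Algorithm 1** (Phased optimistic value iteration).

1. Let $\pi^0$ be arbitrary.
2. For $k=1,\dots,N$:
   - Choose bonuses $b_h:\mathcal Z\to[0,1]$, and set $V_{H+1}=0$.
   - For $h=H,\dots,1$, use samples from $\nu_h$ to fit $[0,1]$-valued estimates $\hat r_h$ of $r_h$ and $\hat t_h$ of $P_hV_{h+1}$. Set
   $$Q_h=\min\{1,\ \hat r_h+\hat t_h+b_h\},\qquad V_h=\max_aQ_h(\cdot,a).$$
   - Let $\pi^k$ be the deterministic greedy policy for $\{Q_h\}$.
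3. Return $\hat\pi$, drawn uniformly from $\pi^1,\dots,\pi^N$.

It remains to specify the regressions and the bonuses.

### 3.1 The Kernel Setting

The parameters are a sample size $n$ and numbers $\sigma,\kappa,\lambda\in(0,1)$. We obtain $\hat r_h$ and $\hat t_h$ by ridge regression with parameter $n^{-1/5}$ on $n$ fresh transitions, clipped to $[0,1]$.

Set $b_H=0$ and fix $h<H$. Let $z\sim\nu_h$, and let $z'=(x',a')$ with $x'\sim P_h(\cdot\mid z)$ and $a'$ uniform. Let $z''$ be an independent copy of $z'$. A positive semidefinite Hilbert–Schmidt operator $M$ on $\mathcal H\oplus\mathcal H$ defines two embeddings,
$$G(z)=M^{1/2}(\phi(z),0),\qquad F(z')=M^{1/2}(0,\phi(z')).$$
The random variables
$$Y_M=2\langle G(z),F(z')\rangle-\sigma\|G(z)\|^2-\sigma\|F(z')\|^2,\qquad k_M=\langle F(z'),F(z'')\rangle$$
are linear in $M$. Let $\omega(y)=\min\{1,(2-y)_+\}$ and $\mathrm{loss}(y)=\int_y^\infty\omega(s)\,ds$. This loss is nonnegative, convex, $1$-Lipschitz and $1$-smooth, with $\mathrm{loss}(0)=3/2$. Consider the convex objective
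$$\Phi(M)=\mathbb E\,\mathrm{loss}(Y_M)+\frac\sigma\kappa\,\mathbb E|k_M|+\lambda\|M\|_{\rm HS}.\tag{3.1}$$
The first term rewards aligning consecutive state-action pairs. The second keeps independent pairs nearly orthogonal.

The bonus is computed in three steps.

1. Run $n$ steps of projected stochastic subgradient descent on $\Phi$, from $M=0$ and with step size $\kappa/(3\lambda\sqrt n)$. Let $M$ be the average iterate.
2. Normalize the embedding by setting $U(z')=F(z')\otimes F(z')/\max\{\|F(z')\|^2,\sigma\}$.
3. On $n$ fresh pairs, regress $U(z')$ on $z$ using (2.1) with parameter $\lambda$. Call the result $\widehat U$ and set
$$b_h(z)=\min\{1,\ A\|\widehat U(z)\|/\sigma^2\}.\tag{3.2}$$

All iterates act on the span of $O(n)$ sampled features, and the projection deletes negative eigenvalues. So $U$ takes values in the unit ball of a Euclidean space of dimension $O(n^2)$, and the computation takes time polynomial in $n$. Informally, $U$ assigns state-action pairs to very small clusters. The bonus is large where the next cluster can nevertheless be predicted.

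### 3.2 The Neural Setting

Here the agent has only a black-box training procedure. The parameters are $n_0,n_1,n$ and $\gamma$.

For each $h$, draw $n_1$ independent unlabeled samples of size $n_0$ from $\nu_h$, each with its own random seed. Run the procedure on all $2^{n_0}$ labelings of each sample. Let $\mathcal F_h$ consist of the outputs and the zero function.

Next, draw $n$ fresh transitions from each $\nu_h$. Call $b\in\mathcal F_h$ *admissible* if its empirical mean is at most $\gamma/2$. For every tuple of admissible bonuses, carry out the backward recursion of Algorithm 1 by least squares over $\mathcal F_h$ on these data. Keep the tuple whose $V_1$ has the largest empirical mean over the sampled initial states.

## 4 Main Results

Throughout, $L\ge1$ and $\alpha\in(0,1]$ are known. For a target accuracy $\varepsilon\in(0,1)$, define
$$\Lambda=\frac{LAH}\varepsilon,\qquad \xi=\frac{\varepsilon}{12H},\qquad N(L,\alpha)=\Big\lceil \frac4\xi\big\lceil(4L/\xi)^{1/\alpha}\big\rceil\Big\rceil .$$

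### 4.1 Regret in the Kernel Setting

**Assumption 4.1.** For every step $h$, policy $\pi$, target $t\in\mathcal T_h$ and $R\ge1$, some $f\in\mathcal H$ with $\|f\|_{\mathcal H}\le R$ satisfies $\|f-t\|_{d_h^\pi}\le LR^{-\alpha}$.

This is the usual approximation condition of kernel regression (Smale and Zhou, 2003), imposed on one policy at a time. The function $f$ may depend on $\pi$, and the targets need not lie in $\mathcal H$ or be uniformly approximable by it. The closure assumption of Yang et al. (2020), with constant $R_Q$, implies Assumption 4.1 with $\alpha=1$ and $L=\max\{1,2R_Q\}$.

For $s\in(0,1]$, put $R_s=(L/s)^{1/\alpha}$ and $\lambda_s=s^2/R_s^2$. We use the parameters
$$N=N\Big(4L,\frac\alpha{20}\Big),\quad C_0=3NA,\quad \sigma=\frac{\xi^2}{25A^3H^2},\quad \eta=\frac{\xi\sigma^2}{5A},\quad \kappa=\frac{\sigma^2\eta^2\lambda_\eta}{C_0^2},\quad\lambda=\lambda_\kappa,\tag{4.1}$$
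and $n=\lceil\Lambda^{c'/\alpha^2}\rceil$ for a sufficiently large absolute constant $c'$.

**Theorem 4.2.** *Under Assumption 4.1, the algorithm of §3.1 uses $(LAH/\varepsilon)^{O(1/\alpha^2)}$ episodes and time, and its output satisfies $\mathbb E[J^\star-J(\hat\pi)]\le\varepsilon$.*

The constant in the exponent is absolute. Neither the spectrum of the kernel nor the dimension of the state appears separately in the bound.

### 4.2 Regret in the Neural Setting

**Assumption 4.3.** The agent has a training procedure with the following property for every $h$, $\pi$, $t\in\mathcal T_h$ and $n\ge1$. Given $n$ i.i.d. pairs with $z\sim d_h^\pi$ and $y\mid z\sim\mathrm{Bernoulli}(t(z))$, its output $\hat t$ satisfies $\mathbb E\,d_h^\pi(|\hat t-t|)\le Ln^{-\alpha}$.

This constrains only the test error on the training distribution.

**Theorem 4.4.** *Under Assumption 4.3, the algorithm of §3.2, with the parameters in §5.3, uses $(LAH/\varepsilon)^{O(1/\alpha^2)}$ episodes, and its output satisfies $\mathbb E[J^\star-J(\hat\pi)]\le\varepsilon$.*

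**Corollary 4.5.** *There is an absolute constant $c>0$ such that, under either assumption, an algorithm achieves*
$$\mathbb E\,\mathrm{Regret}(T)\le2LAH\cdot T^{1-c\alpha^2}.$$
*Under Assumption 4.1 it runs in time $\mathrm{poly}(T,A,H)$.*

*Proof.* Let $\Lambda^{c_0/\alpha^2}$, with $c_0\ge1$, bound the cost in the two theorems. Take $c=1/(2c_0)$ and $\varepsilon=LAH\,T^{-c\alpha^2}$. If $\varepsilon\ge1$, the claim is trivial. Otherwise learning takes at most $\sqrt T$ episodes, and playing $\hat\pi$ afterwards gives regret at most $\sqrt T+\varepsilon T\le2\varepsilon T$. ∎

### 4.3 A Lower Bound

**Theorem 4.6.** *For every $\alpha\in(0,1]$ and all sufficiently large $T$, there are a kernel and a family of MDPs with $A=2$ and $H\le50\log_2T$, all satisfying Assumption 4.1 with $L=2$, such that every algorithm has*
$$\mathbb E\,\mathrm{Regret}(T)\ge T^{\,1-25\alpha^2\log_2(16/\alpha)}$$
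*on some member of the family. The same bound, divided by $T$, holds for the expected suboptimality of a policy returned after $T$ episodes.*

The kernel is the first-order Sobolev kernel on $[0,1]$, composed with a known embedding. By Lemma 5.4, the family also satisfies Assumption 4.3 with exponent $\alpha/20$. Under either assumption, therefore, the best exponent $e(\alpha)$ in a regret bound of the form $\mathrm{poly}(L,A,H)\,T^{1-e(\alpha)}$ satisfies

> $$\Omega(\alpha^2)\ \le\ e(\alpha)\ \le\ O\big(\alpha^2\log(1/\alpha)\big)\qquad\text{as }\alpha\to0.$$

The construction also shows why a learning curve is needed. High accuracy at a single model size does not suffice, even for a lookup table.

**Corollary 4.7.** *For every integer $k\ge1$ and infinitely many $H$, there are a family of MDPs with two actions and a known partition of $\mathcal Z$ into $H^{O(k\log H)}$ cells with the following properties.*

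1. *Every target agrees with a function that is constant on cells, except with probability at most $H^{-k}$ under any policy.*
2. *Every algorithm using fewer than $2^{H-3}$ episodes has expected suboptimality at least $1/2$ on some member of the family.*

## 5 Proofs of the Main Results

The lemmas stated in this section are proved in Appendix A.

### 5.1 Analysis of Algorithm 1

Define the mass newly reached at step $h$ in phase $k$ by
$$\iota_h^k=\Big|\bigvee_{1\le j\le k}\rho_h^{\pi^j}\Big|-\Big|\bigvee_{1\le j<k}\rho_h^{\pi^j}\Big|.$$

**Lemma 5.1 (Few new states).** *Under Assumption 4.3, if $N\ge N(L,\alpha)$, then any $N$ policies satisfy $\sum_{k\le N}\iota_h^k\le\xi N$ for every $h$.*

Now fix a phase. The behavior policy makes no replacement before step $h$ with probability at least $1/3$, and makes one at step $h$ with probability $1/H$. Hence
$$\sum_{j<k}\rho_h^{\pi^j}\le3N\beta_h,\qquad \nu_hP_h\le H\beta_{h+1},\tag{5.1}$$
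where $\mu P_h$ denotes the law of the next state when $z\sim\mu$.

Let $C_0=3NA$ and fix $C_1\ge C_0H/\xi$. For a deterministic Markov policy $\pi$, we define a process that is killed where the data are too sparse. Set $\bar\rho_1=\rho$. Let $\bar d_h$ be the image of $\bar\rho_h$ under $x\mapsto(x,\pi_h(x))$. For $h<H$, let $B_{h+1}$ be the positive set in a Hahn decomposition of $\bar d_hP_h-C_1\beta_{h+1}$, and let $B_{H+1}=\emptyset$. Let $\bar\rho_{h+1}$ be the restriction of $\bar d_hP_h$ to $B_{h+1}^c$. Then
$$\beta_h(B_h)\le1/C_1,\qquad \bar d_h\le C_1A\,\nu_h,\qquad\bar d_h\le d_h^\pi.\tag{5.2}$$

Use stars for the objects associated with $\pi^\star$, and define
$$g_h=P_h\mathbf 1_{B_{h+1}^\star},\qquad \bar g_h(x)=g_h(x,\pi_h^\star(x)),\qquad w_h=P_h\bar g_{h+1},$$
with $\bar g_{H+1}=0$. Thus $w_h$ is the probability of being in $B^\star_{h+2}$ two steps later. Both $g_h$ and $w_h$ are targets. By (5.1) and (5.2),
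$$\nu_h(g_h)\le H/C_1,\qquad \beta_h(\bar g_h)\le AH/C_1,\qquad\nu_h(w_h)\le AH^2/C_1.\tag{5.3}$$

Let $e_h=|\hat r_h-r_h|+|\hat t_h-P_hV_{h+1}|$. We need three conditions, each for all $h$.

- **(R)** The regressions are accurate: $\nu_h(e_h)\le\xi/(C_1A)$.
- **(O)** The bonus is large enough: $\bar d_h^\star\big((w_h-b_h)_+\big)\le\xi$.
- **(S)** The bonus is small on covered mass: $\mu(b_h)\le\xi$ whenever $\mu\le C_0\nu_h$ and $\mu\le d_h^\pi$ for some policy $\pi$.

**Lemma 5.2 (Optimism).** *If (R) and (O) hold, then $\rho(V_1)\ge J^\star-3H\xi$.*

**Lemma 5.3 (Price of optimism).** *If (R) and (S) hold, then $\rho(V_1)-J(\pi^k)\le3H\xi+2\sum_h\iota_h^k$.*

When the three conditions hold in every phase, Lemmas 5.1–5.3 give
$$\frac1N\sum_{k=1}^N\big[J^\star-J(\pi^k)\big]\le8H\xi.\tag{5.4}$$

### 5.2 Proof of Theorem 4.2

**Lemma 5.4 (Learning curve of ridge regression).** *Under Assumption 4.1, clipped ridge regression with parameter $n^{-1/5}$ satisfies $\mathbb E\,d_h^\pi(|\hat t-t|)\le4Ln^{-\alpha/20}$, for any labels in $[0,1]$ with conditional mean $t\in\mathcal T_h$.*

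So Lemma 5.1 applies with the $N$ in (4.1). Take $C_1=H^2/\kappa$, which exceeds $C_0H/\xi$. Let $U_\lambda$ be the population version of $\widehat U$.

**Lemma 5.5 (The kernel bonus).** *If $\Phi(M)\le\inf\Phi+\lambda^2$ and $\sup_z\|\widehat U(z)-U_\lambda(z)\|\le\kappa$, then the bonus (3.2) satisfies (O) and (S).*

At $h=H$ both conditions are trivial, since $w_H=b_H=0$. It remains to bound the failure probabilities.

Projected stochastic subgradient descent from zero, with subgradients of norm at most $G_0$ and step size $D_0/(G_0\sqrt n)$, has expected excess objective at most $D_0G_0/\sqrt n$ relative to every feasible point of norm at most $D_0$ (Nemirovski et al., 2009). The stochastic subgradients of $\Phi$ have norm at most $4+\sigma/\kappa+\lambda\le6/\kappa$. Any $M$ with $\Phi(M)\le\Phi(0)$ has norm at most $2/\lambda$. Therefore
$$\mathbb E\,\Phi(M)-\inf\Phi\le\frac{12}{\kappa\lambda\sqrt n}.$$
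Apply Markov's inequality to this bound, to Lemma B.1 and to Lemma 5.4, each conditionally on earlier data. At a given phase and step, the probability that (R) or a hypothesis of Lemma 5.5 fails is at most
$$\frac{12}{\kappa\lambda^3\sqrt n}+\frac2{\kappa\lambda^2\sqrt n}+\frac{8LC_1A}{\xi\,n^{\alpha/20}}.\tag{5.5}$$

By (4.1), $1/\sigma$ and $1/\eta$ are $\Lambda^{O(1)}$. Next, $N$, $1/\kappa$ and $C_1$ are $\Lambda^{O(1/\alpha)}$. Finally, $1/\lambda=\Lambda^{O(1/\alpha^2)}$. For $c'$ large, (5.5) is thus at most $\xi/(NH)$. A union bound and (5.4) show that the expected suboptimality is at most $8H\xi+\xi\le\varepsilon$. The algorithm uses at most $4nNH$ episodes and $\mathrm{poly}(n,N,A,H)$ time. ∎

### 5.3 Proof of Theorem 4.4

Take $N=N(L,\alpha)$, $C_1=4AH^2C_0/\xi$ and $\gamma=\xi/C_0$. Let $\zeta=\frac1{20}\big(\xi/(C_1A)\big)^2$, so that $\zeta\le\gamma/20$. Set
$$n_0=\lceil(2L/\zeta)^{1/\alpha}\rceil,\qquad n_1=n_0+1+\lceil\log_2(2NH/\xi)\rceil.$$

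**Lemma 5.6 (A cover from a learner).** *With probability at least $1-2^{n_0+1-n_1}$, every $t\in\mathcal T_h$ is within $3\zeta$ of $\mathcal F_h$ in $L^1(\nu_h)$.*

Every $V_h$ that can occur is determined by three elements of $\mathcal F_h$. By Hoeffding's inequality, a sample size $n=O(n_1/\zeta^2)$ ensures, with probability at least $1-\xi/(2N)$, that all the following empirical means in a phase are within $\zeta$ of their expectations:

- the mean of each $f\in\mathcal F_h$ and of each possible $V_1$;
- the squared loss of each $f\in\mathcal F_h$ against the reward and against each possible label $V_{h+1}(x')$.

With probability at least $1-\xi$, these events and those of Lemma 5.6 hold in all phases. Assume they do.

Each least-squares fit then has squared $L^2(\nu_h)$ error at most $3\zeta+2\zeta$. Hence $\nu_h(e_h)\le2\sqrt{5\zeta}=\xi/(C_1A)$, and (R) holds for every tuple. An admissible bonus has $\nu_h(b)\le\gamma$, which gives (S).

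Let $b_h^\circ\in\mathcal F_h$ be within $3\zeta$ of $w_h$. By (5.3), its empirical mean is at most $\gamma/4+4\zeta\le\gamma/2$, so it is admissible. It satisfies (O) by (5.2), since $3\zeta C_1A\le\xi$. Lemma 5.2 applies to this tuple, so the selected tuple has $\rho(V_1)\ge J^\star-3H\xi-2\zeta$. Lemmas 5.1 and 5.3 now bound the expected suboptimality by $8H\xi+2\zeta+\xi\le\varepsilon$.

Since $1/\zeta=\Lambda^{O(1/\alpha)}$, the number of episodes is $NH(n_0n_1+n)=\Lambda^{O(1/\alpha^2)}$. ∎

### 5.4 Proofs of Theorem 4.6 and Corollary 4.7

**The construction.** Fix integers $m,\ell\ge1$, an even integer $W$ and $p\in(0,1]$. Let $\mathbb F$ be the field with $q=2^\ell$ elements, and let $H=\ell(2^m-1)+1$. Define sequences by $I_1=(1)$ and $I_i=(I_{i-1},i,I_{i-1})$, and write $I_m=(i_1,\dots,i_{2^m-1})$.

An instance is specified by a multilinear polynomial $\theta:\mathbb F^m\to\mathbb F$ with $\theta(0)=0$, and by permutations $\Pi_1,\dots,\Pi_H$ of $\{0,\dots,W-1\}$.

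A state is either an absorbing sink or a tuple
$$(y,v,u,o)\in\mathbb F^m\times\mathbb F\times\mathbb F\times\{0,\dots,W-1\}.$$
We read $(y,v)$ as the *claim* that $\theta(y)=v$. At step $h$, the label $o$ is *live* if $\Pi_h^{-1}(o)<W/2$, and *dead* otherwise. Labels are always drawn uniformly among those of the required status.

With probability $1-p$ an episode starts in the sink. Otherwise it starts at $y=0$, $v=u=0$ with a live label, and passes through $2^m-1$ rounds of $\ell$ steps.

- During round $j$, the agent's binary actions write the bits of $u$, and the label keeps its status.
- After the last bit is chosen, the environment draws $\tau$ uniformly from $\mathbb F\setminus\{0\}$ and sets $(y,v,u)\leftarrow(y+\tau\mathbf e_{i_j},\ v+\tau u,\ 0)$, where $\mathbf e_i$ is the $i$-th unit vector.
- The new label is live exactly when the old label is live and the new claim is true.

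The reward is $1$ for a live label at step $H$ and $0$ otherwise. Since $\theta$ is affine in each coordinate, writing $u=\partial_{i_j}\theta(y)$ keeps the claim true. Hence $J^\star=p$.

There are $S=2q^{m+2}$ tuples $(y,v,u,a)$, which we call *cells* and number $0,\dots,S-1$. Embed the sink at $\psi=0$, and the pair in cell $i$ with label $o$ at
$$\psi=\frac12+\frac i{2S}+\frac o{4SW}.$$
The kernel is $K(z,z')=\frac12\big(1+\min\{\psi(z),\psi(z')\}\big)$.

**Lemma 5.7 (Three scales of approximation).** *For each target $t$ there are $[0,1]$-valued functions $f_0,f_1,f_2\in\mathcal H$, of norms at most $2$, $8S$ and $8SW$. Under any policy they differ from $t$ with probability at most $p$, $p\,2^m/(q-1)$ and $0$, respectively. The function $f_1$ is constant on cells.*

**Lemma 5.8 (Hardness).** *Draw the instance uniformly. Any policy $\hat\pi$ computed from at most $T$ episodes satisfies*
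$$\mathbb E J(\hat\pi)\le p\,\big[H(T+1)^2/W+(T+1)2^{-(H-1)}\big].$$

**Proof of Theorem 4.6.** Choose
$$m=\lceil\log_2(2/\alpha)\rceil,\quad \ell=\lceil12\alpha\log_2T\rceil,\quad W=2\lfloor T^3/2\rfloor,\quad p=(8S)^{-2\alpha}.$$
For large $T$ we have $H\le50\log_2T$ and $2^m/(q-1)\le q^{-1/2}\le W^{-2\alpha}$. Assumption 4.1 then holds with $L=2$:

| range of $R$ | approximant | $L^2$ error at most |
|---|---|---|
| $1\le R<2$ | $0$ | $1$ |
| $2\le R<8S$ | $f_0$ | $(8S)^{-\alpha}$ |
| $8S\le R<8SW$ | $f_1$ | $(8SW)^{-\alpha}$ |
| $R\ge8SW$ | $f_2$ | $0$ |

Moreover, $2^{H-1}=q^{2^m-1}\ge T^{12}$. By Lemma 5.8, for large $T$, every policy played or returned has expected suboptimality at least $p/2$, on average over the instance. Finally, $q\le2T^{12\alpha}$ gives
$$p/2\ge\tfrac12\,(2^{m+6})^{-2\alpha}\,T^{-24\alpha^2(m+2)}\ge T^{-25\alpha^2\log_2(16/\alpha)}$$
for large $T$, because $m+2\le\log_2(16/\alpha)$. ∎

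**Proof of Corollary 4.7.** Take $p=1$, $\ell=(k+2)m$ and $W=8^H$, with $m$ large. Then $S=H^{O(k\log H)}$ and $2^m/(q-1)\le H^{-k}$. If $T+1\le2^{H-3}$, the bound in Lemma 5.8 is at most $1/2$, while $J^\star=1$. ∎

## 6 Conclusions

With finitely many actions, a polynomial learning curve for predicting Bellman backups implies a polynomial learning curve for control, in polynomial time when the predictor is a kernel method. The exponent is squared, and this loss is necessary up to a logarithm.

We have not optimized constants, so the lower bound separates control from prediction only for small $\alpha$. Like Yang et al. (2020), we require the backups of all bounded functions to be approximable. Unlike them, we require i.i.d. initial states. Relaxing these conditions and closing the logarithmic gap remain open.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 5.1

The sum telescopes to $X=|\bigvee_k\rho_h^{\pi^k}|$. For $h=1$ we have $X=1\le\xi N$, so let $h\ge2$.

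Partition $\mathcal S$ into sets $\mathcal S_k$ according to which law has the largest density. Then $X=\sum_k\rho_h^{\pi^k}(\mathcal S_k)$. Draw independent fair bits $\chi_k$, and put $V=\sum_k\chi_k\mathbf 1_{\mathcal S_k}$ and $t=P_{h-1}V$. Since $d_{h-1}^{\pi^k}(t)=\rho_h^{\pi^k}(V)$,
$$\mathbb E\,\frac1N\sum_k(2\chi_k-1)\,d_{h-1}^{\pi^k}(t)=\frac X{2N}.$$

Train on $n$ transitions from the uniform mixture of the $N$ policies, with labels $V(x_i')$. Given the transitions and the seed, the output $\hat t$ depends on at most $n$ of the bits. Hence
$$\mathbb E\,\frac1N\sum_k(2\chi_k-1)\,d_{h-1}^{\pi^k}(\hat t)\le\frac nN.$$
By Assumption 4.3, applied to the mixture, the two left-hand sides differ by at most $Ln^{-\alpha}$. Taking $n=\lceil(4L/\xi)^{1/\alpha}\rceil$ gives $X/N\le2n/N+2Ln^{-\alpha}\le\xi$. This holds for every list of $N$ policies, including one chosen adaptively. ∎

### A.2 Proof of Lemma 5.2

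Let $D_h=(V_h^\star-V_h-\bar g_h)_+$ and $B=B_{h+1}^\star$. Since values lie in $[0,1]$,
$$V_{h+1}^\star-V_{h+1}\le\mathbf 1_B+\mathbf 1_{B^c}D_{h+1}+\bar g_{h+1}.$$
Fix $x$ and let $z=(x,\pi_h^\star(x))$. If $Q_h(z)=1$, then $D_h(x)=0$. Otherwise
$$V_h^\star(x)-V_h(x)\le\big[P_h(V_{h+1}^\star-V_{h+1})+e_h-b_h\big](z).$$
Because $P_h\mathbf 1_B(z)=\bar g_h(x)$ and $P_h\bar g_{h+1}=w_h$, in both cases
$$D_h(x)\le\big[P_h(\mathbf 1_{B^c}D_{h+1})+e_h+(w_h-b_h)_+\big](z).$$
Integrate against $\bar\rho_h^\star$. By (5.2), (R) and (O), we get $\bar\rho_h^\star(D_h)\le\bar\rho_{h+1}^\star(D_{h+1})+2\xi$. As $D_{H+1}=0$, (5.3) yields
$$J^\star-\rho(V_1)\le\rho(D_1)+\rho(\bar g_1)\le2H\xi+AH/C_1\le3H\xi.\qquad∎$$

### A.3 Proof of Lemma 5.3

Write $\pi=\pi^k$ and $D_h=(V_h-V_h^\pi)_+\le1$. Since $\pi$ is greedy, $D_h(x)\le[P_hD_{h+1}+e_h+b_h](x,\pi_h(x))$. Integrating along the killed process of $\pi$ and using (5.2) and (R),
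$$\bar\rho_h(D_h)\le\bar\rho_{h+1}(D_{h+1})+\rho_{h+1}^\pi(B_{h+1})+\xi+d_h^\pi(b_h).$$

The measure $\tilde\rho_h=\rho_h^\pi\wedge\bigvee_{1\le j<k}\rho_h^{\pi^j}$ has mass $1-\iota_h^k$, and $\tilde\rho_h\le3N\beta_h$ by (5.1). Thus
$$\rho_h^\pi(B_h)\le\iota_h^k+3N/C_1\le\iota_h^k+\xi.$$
The image of $\tilde\rho_h$ under $x\mapsto(x,\pi_h(x))$ is dominated by both $d_h^\pi$ and $C_0\nu_h$. So (S) gives $d_h^\pi(b_h)\le\iota_h^k+\xi$. Summing over $h$ proves the lemma. ∎

### A.4 Proof of Lemma 5.4

The population version minimizes $\|f-t\|^2_{d_h^\pi}+n^{-1/5}\|f\|_{\mathcal H}^2$. Assumption 4.1 with $R=n^{1/20}$ bounds this minimum by $L^2n^{-\alpha/10}+n^{-1/10}$. The population error is therefore at most $2Ln^{-\alpha/20}$. Lemma B.1 adds at most $2n^{-1/10}$ in expectation, and clipping does not increase the error. ∎

### A.5 Proof of Lemma 5.5

Write $\nu=\nu_h$, let $\nu'$ be the law of $z'$, and put $(\mathsf Pu)(z)=\mathbb E[u(z')\mid z]$. Note that $\nu'$ is the step-$(h+1)$ law of a policy. From (4.1), $\kappa\le\sigma^6/25$ and $5\kappa\sqrt{C_0}\le\eta$. Lemma B.2 with $s=\kappa$ gives $\nu(\|U_\lambda-\mathsf PU\|^2)\le13\kappa^2$, so
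$$\big\|\,\|\widehat U-\mathsf PU\|\,\big\|_\nu\le5\kappa.\tag{A.1}$$

**Step I: small targets are rarely entered along unaligned pairs.** Abbreviate $\omega=\omega(Y_M)$ and $g=g_{h+1}$. By (5.1) and (5.3), $\nu'(g)\le H^2/C_1=\kappa$. Hence $\|g\|_{\nu'}$ and $\|\mathsf Pg\|_\nu$ are at most $\sqrt\kappa$.

Both $\mathsf Pg$ and $g$ are targets. So there are $f,f'\in\mathcal H$ of norm at most $R=R_\kappa$ with $\|f-\mathsf Pg\|_\nu\le\kappa$ and $\|f'-g\|_{\nu'}\le\kappa$. It follows that
$$\|f\|_\nu,\ \|f'\|_{\nu'}\le2\sqrt\kappa,\qquad \nu'(|f'|)\le2\kappa,\qquad \mathbb E\big|f(z)f'(z')-\mathsf Pg(z)\,g(z')\big|\le3\kappa^{3/2}.$$

Let $M_0=(f,f')\otimes(f,f')$. Then
$$Y_{M_0}=2f(z)f'(z')-\sigma f(z)^2-\sigma f'(z')^2,$$
and we have $|Y_{M_0}|\le4R^2$, $\mathbb E|k_{M_0}|\le4\kappa^2$ and $\lambda\|M_0\|_{\rm HS}\le2\kappa^2$. Near-optimality of $M$ and smoothness of the loss give, for every $s>0$,
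$$-\lambda^2\le\Phi(M+sM_0)-\Phi(M)\le s\big(-\mathbb E[\omega Y_{M_0}]+4\sigma\kappa+2\kappa^2\big)+8s^2R^4.$$
Take $s=\kappa^2/R^4$ and recall that $\lambda=\kappa^2/R^2$. This yields $\mathbb E[\omega Y_{M_0}]\le4\sigma\kappa+11\kappa^2$. Therefore
$$2\,\mathbb E\big[\omega\,\mathsf Pg(z)\,g(z')\big]\le6\kappa^{3/2}+8\sigma\kappa+4\sigma\kappa+11\kappa^2\le29\sigma\kappa.$$
The function $\Delta(z)=\mathbb E[\omega\,g(z')\mid z]$ satisfies $0\le\Delta\le\mathsf Pg$. Hence
$$\|\Delta\|_\nu^2\le\nu(\Delta\cdot\mathsf Pg)\le16\sigma\kappa.\tag{A.2}$$

**Step II: the bonus pays for aligned pairs.** Suppose $\omega<1$, so that $Y_M>1$. Since $Y_M\le\|F\|^2/\sigma$, we have $\|F\|^2>\sigma$. Since $Y_M>0$, we also have $\langle G,F\rangle>\sigma\|G\|\|F\|$.

Let $\bar G=G/\|G\|$, with $\bar G=0$ when $G=0$. The quantity $\langle\bar G(z)\otimes\bar G(z),U(z')\rangle$ is always nonnegative, and it exceeds $\sigma^2$ when $\omega<1$. Thus $\mathbb E[1-\omega\mid z]\le\|\mathsf PU(z)\|/\sigma^2$, and
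$$w_h\le A\,\mathsf Pg\le A\Delta+A\|\mathsf PU\|/\sigma^2.$$
As $w_h\le1$, it follows that $(w_h-b_h)_+\le A\Delta+A\|\widehat U-\mathsf PU\|/\sigma^2$. By Cauchy–Schwarz, (5.2), (A.1) and (A.2),
$$\bar d_h^\star\big((w_h-b_h)_+\big)\le\sqrt{C_1A}\cdot A\Big(4\sqrt{\sigma\kappa}+\frac{5\kappa}{\sigma^2}\Big)\le5A^{3/2}H\sqrt\sigma=\xi.$$
This is (O).

**Step III: covered policies collect little bonus.** Since $\Phi(M)\le\Phi(0)+\lambda^2\le2$, we have $\mathbb E|k_M|\le2\kappa/\sigma$. The definition of $U$ gives $0\le\langle U(z'),U(z'')\rangle\le|k_M|/\sigma$. Hence
$$\mathbb E\langle U(z'),U(z'')\rangle\le2\kappa/\sigma^2.$$

Let $\mu$ be as in (S), and let $U_i$ be the coordinates of $U$. Using $|K|\le1$, the nonnegativity of these inner products, and $\mu\le C_0\nu$,
$$\sum_i\big\|\mu(\mathsf PU_i\cdot\phi)\big\|_{\mathcal H}^2=\iint K(z_1,z_2)\,\langle\mathsf PU(z_1),\mathsf PU(z_2)\rangle\,\mu(dz_1)\mu(dz_2)\le\frac{2C_0^2\kappa}{\sigma^2}=2\eta^2\lambda_\eta.$$
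Now use the approximation assumption at the coarse scale $\eta$, under $\mu$. Identity (B.1) and Lemma B.2 with $s=\eta$ give
$$\mu(\|\mathsf PU\|^2)\le13\eta^2+2\eta^2\le16\eta^2.$$
Together with (A.1), this yields
$$\mu(b_h)\le\frac A{\sigma^2}\big(4\eta+5\kappa\sqrt{C_0}\big)\le\frac{5A\eta}{\sigma^2}=\xi.$$
This is (S). ∎

### A.6 Proof of Lemma 5.6

Let $\mathcal G$ be the set of at most $2^{n_0}$ outputs obtained from one unlabeled sample and one seed. Distances are in $L^1(\nu_h)$. By Assumption 4.3 and Markov's inequality, each fixed target is within $\zeta$ of $\mathcal G$ with probability at least $1/2$.

Consider a set of targets with pairwise distances greater than $2\zeta$. Each element of $\mathcal G$ is within $\zeta$ of at most one of them. Taking expectations shows that the set has at most $2^{n_0+1}$ elements.

Fix a maximal such set, which is a $2\zeta$-cover of $\mathcal T_h$. Each of its elements is missed by all $n_1$ independent copies of $\mathcal G$ with probability at most $2^{-n_1}$. A union bound finishes the proof. ∎

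### A.7 Proof of Lemma 5.7

In one round, the error $v-\theta(y)$ changes by $\tau\,(u-\partial_{i_j}\theta(y))$. If the error is nonzero, at most one value of $\tau$ cancels it. The value $\tau$ is drawn after $u$ is fixed. So, under any policy, a false claim becomes true in a given round with probability at most $1/(q-1)$.

On reachable states, a live label implies a true claim. A dead label with a true claim requires some earlier false claim to have become true. Hence the status of the label differs from the truth of the claim with probability at most $p\,2^m/(q-1)$.

A target $t$ depends on the label only through its status. Let $f_0$ be the constant value of $t$ at the sink. Obtain $f_1$ from $t$ by replacing the status with the truth of the claim. Let $f_2=t$. The disagreement probabilities follow.

For a Lipschitz function $f$ on $[0,1]$, we have $\|f\circ\psi\|_{\mathcal H}^2\le2f(0)^2+2\int_0^1f'(s)^2\,ds$. Distinct cells, and the sink, are at distance at least $1/(4S)$ from each other. Distinct embedded points are at distance at least $1/(4SW)$. Piecewise linear interpolation therefore gives the stated norms. ∎

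### A.8 Proof of Lemma 5.8

Let $y_0=0,y_1,\dots,y_{2^m-1}$ be the points visited in an episode, so that $y_j$ differs from $y_{j-1}$ exactly in coordinate $i_j$. We first show that a multilinear polynomial vanishing on any walk of this form, from any starting point, is zero.

For $m=1$, an affine function with two roots is zero. For $m>1$, coordinate $m$ is constant on each half of the walk, with two different values, and each half follows $I_{m-1}$. By induction, the polynomial vanishes on both hyperplanes. It is affine in coordinate $m$, so it is zero.

Evaluation at these $2^m$ points is thus a linear bijection onto $\mathbb F^{2^m}$. For any fixed walk and claims, a uniform $\theta$ with $\theta(0)=0$ makes all the claims true with probability $q^{-(2^m-1)}=2^{-(H-1)}$.

Run the algorithm for $T$ episodes. Then run $\hat\pi$ for one more episode, conditioned not to start in the sink. The quantity $\mathbb EJ(\hat\pi)/p$ is the probability of a reward in this last episode.

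Generate each label by drawing an index from the appropriate half of $\{0,\dots,W-1\}$ and applying $\Pi_h$, sampling the permutations lazily. The probability that some index repeats at the same step is at most $H(T+1)^2/W$. Until then, each label is uniform among those not yet shown at that step, whatever its status.

We may assume $W\ge T+1$, since otherwise the claimed bound is trivial. Consider a null experiment with the same dynamics for $(y,v,u)$, with fresh uniform labels, and with no rewards. Couple the two experiments, using the same $\theta$, so that they agree until the first repeated index or the first reward.

If a reward comes first, then all the claims are true in some episode of the null experiment. The null transcript is independent of $\theta$, so this event has probability at most $(T+1)2^{-(H-1)}$. Adding the two probabilities proves the lemma. ∎

## B Proofs of Auxiliary Results

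**Lemma B.1.** *For i.i.d. data, the supremum over $z$ of the distance between the estimator (2.1) and its population version has expectation at most $2/(\lambda^2\sqrt n)$.*

*Proof.* Let $C=\mathbb E\widehat C$ and $\Sigma=\mathbb E\widehat\Sigma$. By the resolvent identity, the distance is at most
$$\|\widehat C-C\|_{\rm HS}/\lambda+\|\widehat\Sigma-\Sigma\|_{\rm HS}/\lambda^2.$$
Each empirical operator is an average of $n$ independent terms of Hilbert–Schmidt norm at most one. So each deviation has expectation at most $n^{-1/2}$. ∎

For a measure $\mu$ on $\mathcal Z$ of mass at most one and $v\in L^2(\mu)$, let $m_v=\mu(v\phi)$ and $\Sigma=\mu(\phi\otimes\phi)$. Completing the square gives
$$\mathrm{res}_\lambda(v):=\min_{f\in\mathcal H}\big\{\|v-f\|_\mu^2+\lambda\|f\|_{\mathcal H}^2\big\}=\|v\|_\mu^2-\langle m_v,(\Sigma+\lambda)^{-1}m_v\rangle\ \ge\ \|v\|_\mu^2-\frac{\|m_v\|_{\mathcal H}^2}\lambda.\tag{B.1}$$
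The minimizer is the population ridge estimator $(\Sigma+\lambda)^{-1}m_v$.

**Lemma B.2.** *Suppose that Assumption 4.1 holds, that $\mu\le d_h^\pi$ for some policy $\pi$, and that $s\in(0,1]$. Let $\mathsf P$ be as in §A.5. If $U=(U_i)_i$ maps $\mathcal Z$ into a Euclidean unit ball, then*
$$\sum_i\mathrm{res}_{\lambda_s}(\mathsf PU_i)\le13s^2.$$

*Proof.* We use the little Grothendieck inequality (Pisier, 2012, §5). It states that if $\mathcal Q$ is a nonnegative quadratic form on bounded measurable real functions with $\mathcal Q(u)\le a\|u\|_\infty^2$, then
$$\sum_i\mathcal Q(u_i)\le\frac\pi2\,a\,\Big\|\sum_iu_i^2\Big\|_\infty.$$

By (B.1), $\mathcal Q(u)=\mathrm{res}_{\lambda_s}(\mathsf Pu)$ is a nonnegative quadratic form. If $\|u\|_\infty\le1$, then $\mathsf Pu$ is a difference of two targets. It is therefore within $2s$, in $L^2(\mu)$, of a function of norm at most $2R_s$. Hence $\mathcal Q(u)\le4s^2+4\lambda_sR_s^2=8s^2$. The claim follows because $4\pi<13$. ∎
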